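# Learning a Shared Predictive Structure from Multiple Tasks beyond the Spectral Gap Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global solution of *i*ASO, a nonconvex formulation for learning an $h$-dimensional structure shared by multiple tasks. Chen, Tang, Liu, and Ye proved that its convex relaxation *r*ASO solves it if the singular values of the relaxed solution drop by the factor $1+1/\eta$ between positions $h$ and $h+1$. We extend this theorem to spectra whose decay is spread over $p$ positions on either side of $h$; their condition is the case $p=0$. For $p\ge1$ the relaxation need not be tight. Nevertheless, for every convex loss, a solution within $\varepsilon$ of the global optimum can be computed from $K\varepsilon^{-N/2}\log(2/\varepsilon)$ rounds of independent single-task learning. Here $N$ counts the pairs of singular values of an optimal solution that violate the ratio $1+1/\eta$, up to a margin. Both $K$ and $N$ are bounded independently of $h$, the feature dimensionality, the task number, and the sample size. Under quadratic growth, the method converges linearly to the global minimizer. We also prove that the exponent $N/2$ is optimal, for every $N$, among methods with black-box access to the loss.

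**Keywords:** Multitask learning; alternating structure optimization; convex relaxation; global optimization; oracle complexity

## 1 Introduction

Related prediction tasks often depend on a few common directions in the feature space. The alternating structure optimization (ASO) method of Ando and Zhang [2] learns these directions together with the predictors. Chen et al. [1] added a ridge term to obtain the nonconvex formulation *i*ASO, and relaxed it to the convex formulation *r*ASO. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the weight matrix returned by *r*ASO. Their main theorem [1, Theorem 6.1] states that this matrix, together with its leading $h$ left singular vectors, is globally optimal for *i*ASO if

$$\sigma_h\ge(1+1/\eta)\,\sigma_{h+1},\tag{1}$$

where $\eta$ is the ratio of the two regularization parameters. The theorem is silent when (1) fails. In the experiments of [1], the condition fails for every tested $\eta\le1$, whereas prediction is best near $\eta=1$.

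The relaxation has since been studied from several directions. Zhou et al. [3] related it to the clustered formulation of Jacob et al. [4]. McDonald et al. [5] identified the regularizer as a Moreau envelope of the squared spectral $k$-support norm. Grussler et al. [6] gave singular value conditions under which convex envelopes of rank-constrained problems have no duality gap, and Li and Xie [7] bounded the rank of relaxed solutions. These results do not recover a rank-$h$ optimum when a duality gap is present. For that situation, Bertsimas et al. [8] developed an eigenvector branching method for matrix completion and proved finite convergence. Bhaskara et al. [9] gave approximation schemes for constrained subspace approximation, with running times exponential in the rank and in $1/\varepsilon$.

In this paper, we replace (1) by a family of conditions indexed by an integer $p\ge0$. Each can be checked on the *r*ASO solution, and the first is (1). For fixed $p$ and $\eta$, we solve *i*ASO globally with a number of convex subproblems that is polynomial in $1/\varepsilon$ and independent of all dimensions, including $h$. In particular, geometric decay of the singular values at any fixed rate suffices. We also determine the optimal degree of this polynomial in terms of the spectrum of an optimal solution. To our knowledge, no earlier guarantee of this kind covers instances with a duality gap.

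Several ingredients have precedents. Vavasis [10] approximated indefinite quadratic programs by placing a grid on the negative eigenspace of the Hessian. In our problem the corresponding directions depend on the unknown optimum and must first be found. We find them by an energy-decrement argument in the style of Frieze and Kannan [11]. Our local iteration modifies singular value projection [12] by treating its few expanding directions separately, an idea used for fixed-point iterations by Shroff and Keller [13]. The lower bound uses the hidden-bump technique of Nemirovsky and Yudin [14].

Section 2 introduces the formulations and the spectral condition. Section 3 shows what *r*ASO reveals about the optimum. Sections 4 and 5 develop the global and local phases of the method. Section 6 proves the main theorem, Section 7 proves the lower bound, and Section 8 concludes.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, operator, and trace norms. For $X\in\mathbb R^{d\times m}$, $\sigma_i(X)$ is the $i$th largest singular value, with $\sigma_i=\infty$ for $i\le0$ and $\sigma_i=0$ for $i>\min\{d,m\}$. The matrix $H(X)$ keeps the first $h$ terms of an SVD of $X$. For an orthogonal projector $P$, let $P^\perp=I-P$. We use the inequalities of Weyl and von Neumann, the Eckart–Young–Mirsky theorem, and Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|^2$; see [15].

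## 2 Multitask Learning Framework

Let $U=[u_1,\dots,u_m]\in\mathbb R^{d\times m}$ collect the weight vectors of $m$ tasks, and let $1\le h<\min\{d,m\}$. The loss $\mathcal L:\mathbb R^{d\times m}\to\mathbb R$ is any convex function, typically a sum $\sum_\ell L_\ell(u_\ell)$ of empirical risks. We divide the objectives of [1] by their parameter $\alpha$ and put

$$\eta=\beta/\alpha>0,\qquad \kappa=1+1/\eta,\qquad q=1/(1+\eta)=1-1/\kappa .$$

The formulations *i*ASO and *r*ASO are, respectively,

$$(\mathrm F_0)\quad\min_{U,V,\ \Theta\Theta^T=I_h}\ \mathcal L(U)+\|U-\Theta^TV\|^2+\eta\|U\|^2,$$

$$(\mathrm F_2)\quad\min_{U,\ \operatorname{tr}M=h,\ 0\preceq M\preceq I}\ \mathcal L(U)+\eta(1+\eta)\operatorname{tr}\big(U^T(\eta I+M)^{-1}U\big).$$

### 2.1 An Equivalent Rank-Constrained Formulation

For $Z\in\mathbb R^{d\times m}$, define

$$f(Z)=\min_U\ \mathcal L(U)+\|U-Z\|^2+\eta\|U\|^2,\tag{2}$$

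and let $T(Z)$ be the unique minimizer. We call the computation of $T(Z)$ and $f(Z)$ a *round*. For a task-separable loss, a round consists of $m$ independent ridge-regularized problems.

Substituting $Z=\Theta^TV$ shows that $\mathrm F_0$ amounts to minimizing $f$ over matrices of rank at most $h$. Denote the optimal value by $\mathrm{OPT}$, and fix an optimal pair $(U^\circ,Z^\circ)$. Then $U^\circ=T(Z^\circ)$, and $Z^\circ=H(U^\circ)$ for a suitable SVD. Put $E^\circ=U^\circ-Z^\circ$ and $\sigma_i^\circ=\sigma_i(U^\circ)$.

We record two elementary lemmas. Part (a) of the second is the local concavity property of the rank constraint [16].

**Lemma 2.1.** *The map $T$ is $q$-Lipschitz, and for all $Z,Z'$,*

$$\tfrac1\kappa\|Z'-Z\|^2\le f(Z')-f(Z)+2\langle T(Z)-Z,Z'-Z\rangle\le\|Z'-Z\|^2.\tag{3}$$

**Proof.** We have $\|U-Z\|^2+\eta\|U\|^2=(1+\eta)\|U-qZ\|^2+\|Z\|^2/\kappa$. Thus $T(Z)$ is a proximal map evaluated at $qZ$, and proximal maps are nonexpansive. Moreover, $f(Z)-\|Z\|^2/\kappa$ is a Moreau envelope evaluated at $qZ$, so it is convex with gradient $2(qZ-T(Z))$. This gives the left inequality. The right one follows by using $U=T(Z)$ in the definition of $f(Z')$. ∎

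**Lemma 2.2.** *Let $Z$ have rank $h$, and let $Z'=PZ'Q$ for orthogonal projectors $P,Q$ of rank $h$. Let $E$ satisfy $Z^TE=0$, $EZ^T=0$, and $\|E\|_2\le\theta\sigma_h(Z)$ with $\theta>0$. Then*

(a) $2|\langle E,Z'-Z\rangle|\le\theta\|Z'-Z\|^2$;

(b) $\|P^\perp ZQ^\perp\|_*\le\|Z'-Z\|^2/\sigma_h(Z)$;

(c) $\|E-P^\perp EQ^\perp\|\le2\theta\|Z'-Z\|$.

**Proof.** The matrix $Z$ is a best rank-$h$ approximation of $Z\pm E/\theta$. Hence $\|Z'-Z\mp E/\theta\|^2\ge\|E/\theta\|^2$, which is (a).

Both $\|P^\perp Z\|$ and $\|ZQ^\perp\|$ are at most $\|Z'-Z\|$. So (b) follows from $P^\perp ZQ^\perp=(P^\perp Z)Z^\dagger(ZQ^\perp)$, where $Z^\dagger$ is the pseudoinverse.

For (c), let $P_Z=ZZ^\dagger$. As $P$ and $P_Z$ have equal rank, $\|PP_Z^\perp\|=\|P^\perp P_Z\|\le\|Z'-Z\|/\sigma_h(Z)$. Therefore $\|PE\|\le\theta\|Z'-Z\|$, and the same holds for $\|EQ\|$. Finally, $E-P^\perp EQ^\perp=PE+P^\perp EQ$. ∎

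### 2.2 The Spectral Condition

Let $(U^*,M^*)$ be optimal for $\mathrm F_2$ and put $\sigma_i=\sigma_i(U^*)$. For an integer $p\ge0$, let $\Lambda_p=\kappa+500\kappa^3\sqrt p$. Our condition is

$$(\mathrm C_p)\qquad\sigma_{h-p}\ge\Lambda_p\,\sigma_{h+1}\quad\text{and}\quad\sigma_h\ge\min\{\Lambda_p,16\kappa^2\}\,\sigma_{h+p+1}.$$

Condition $(\mathrm C_0)$ is exactly (1). The first inequality is vacuous for $p\ge h$, and every instance satisfies $(\mathrm C_p)$ for some $p$.

Fix a margin $\gamma\in(0,1]$. An *inversion* of $U^\circ$ is a pair $(i,j)$ such that

$$i\le h<j\quad\text{and}\quad\sigma_i^\circ<(1+\gamma)\kappa\,\sigma_j^\circ .$$

The number of inversions will determine the exponent of $1/\varepsilon$.

## 3 Localization via the Convex Relaxation

Throughout Sections 3–5, we assume that (1) fails and that $(\mathrm C_p)$ holds. In particular, $p\ge1$ and $\sigma_{h+1}>0$.

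### 3.1 Structure of the Relaxed Solution

Write $U^*=\sum_i\sigma_ix_iy_i^T$, summing over the nonzero singular values. By [1, Theorem 4.1], we may take $M^*=\sum_i\lambda_ix_ix_i^T$, where $\lambda$ minimizes $\sum_i\sigma_i^2/(\eta+\lambda_i)$ subject to $0\le\lambda_i\le1$ and $\sum_i\lambda_i=h$. The optimality conditions provide a number $a>0$ with

$$\lambda_i=\min\{1,\max\{0,\eta(\sigma_i/a-1)\}\}.$$

If $\lambda_h=1$ or $\lambda_{h+1}=0$, then both equalities hold and (1) follows. Thus $0<\lambda_{h+1}\le\lambda_h<1$. Together with $(\mathrm C_p)$, this gives

$$a<\sigma_{h+1}\le\sigma_h<\kappa a,\qquad\sigma_{h+p+1}\le\frac a{16\kappa},\qquad\sigma_{h-p}\ge38\kappa R,\tag{4}$$

where

$$R=13\kappa^2\sqrt p\,a .$$

In particular, $0<\lambda_i<1$ is possible only for $h-p<i\le h+p$.

Put $w_i=\eta\sigma_i/(\eta+\lambda_i)$ and $z_i=\kappa\lambda_iw_i$. Explicitly,

$$(w_i,z_i)=\begin{cases}(\sigma_i/\kappa,\ \sigma_i),&\lambda_i=1\quad(\sigma_i\ge\kappa a),\\(a,\ \kappa a\lambda_i),&0<\lambda_i<1,\\(\sigma_i,\ 0),&\lambda_i=0\quad(\sigma_i\le a).\end{cases}\tag{5}$$

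The $w_i$ are nonincreasing, and $0\le z_i\le\sigma_i$. Let $W^*=\sum_iw_ix_iy_i^T$ and $Z^*=\sum_iz_ix_iy_i^T$, so that $U^*=W^*+qZ^*$. Optimality of $U^*$ in $\mathrm F_2$ reads $-2(1+\eta)W^*\in\partial\mathcal L(U^*)$. This is the optimality condition of (2) at $Z^*$, so

$$U^*=T(Z^*).$$

### 3.2 Position of the Global Optimum

Let $Z_0=H(U^*)$ and $E^*=U^*-Z_0$. We first bound the distance from these known matrices to the optimum.

**Lemma 3.1.** *We have $\|Z^\circ-Z_0\|\le R$ and $\|U^\circ-U^*\|\le R$.*

**Proof.** Put $r=\|Z^\circ-Z_0\|$ and $b=\kappa a\sqrt p$. By (5), $\|Z_0-Z^*\|\le\sqrt2\,b$. Apply (3) at $Z=Z^*$, using the left inequality for $Z'=Z^\circ$ and the right one for $Z'=Z_0$. Since $f(Z^\circ)\le f(Z_0)$, we obtain $\|Z^\circ-U^*\|^2-\|Z_0-U^*\|^2\le q\|Z^\circ-Z^*\|^2$. Hence

$$r^2-2\langle E^*,Z^\circ-Z_0\rangle\le q(r+\sqrt2\,b)^2 .$$

The first $p$ SVD terms of $E^*$ have total norm at most $b$. Lemma 2.2(a) applies to the remaining terms with $Z=Z_0$ and $\theta=1/(2\kappa)$. So $2\langle E^*,Z^\circ-Z_0\rangle\le2br+r^2/(2\kappa)$.

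It follows that $r^2/(2\kappa)\le5br+2b^2$, and therefore $r\le11\kappa b$. Finally, $\|U^\circ-U^*\|\le\|Z^\circ-Z^*\|\le13\kappa b=R$. ∎

Since $R>a$, this bound does not prevent $\sigma_h^\circ$ from being tiny. The next lemma does.

**Lemma 3.2.** *We have $\sigma_h^\circ\ge\sigma_{h+1}^\circ\ge a/2$.*

**Proof.** The Lipschitz property of $T$ gives $\langle U^*-U^\circ,Z^*-Z^\circ\rangle\le q\|Z^*-Z^\circ\|^2$. Since $U^\circ-qZ^\circ=Z^\circ/\kappa+E^\circ$ and $\langle E^\circ,Z^\circ\rangle=0$, this says

$$\langle W^*-Z^\circ/\kappa,\ Z^*-Z^\circ\rangle\le\langle E^\circ,Z^*\rangle.\tag{6}$$

Put $\tau=\kappa a^2\sum_i\lambda_i(1-\lambda_i)>0$ and $\Xi=\tau+\|Z^*-Z^\circ\|^2/\kappa$. By (5) and $\sum_i\lambda_i=h$,

$$S:=\langle W^*,Z^*\rangle=\kappa\sum_{i\le h}w_i^2=\|Z^*\|^2/\kappa+\tau .$$

As $Z^\circ$ has rank at most $h$, we have $\langle W^*,Z^\circ\rangle\le\sqrt{S/\kappa}\,\|Z^\circ\|\le(S+\|Z^\circ\|^2/\kappa)/2$. Expanding the left side of (6) now shows that it is at least $\Xi/2$.

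Let $P,Q$ project onto the column and row spaces of $Z^\circ$, and put $c_i=\|P^\perp x_i\|\,\|Q^\perp y_i\|\le1$. The right side of (6) is at most $\sigma_{h+1}^\circ\sum_iz_ic_i$. By Cauchy–Schwarz,

$$\sum_iz_i^2c_i\le\|P^\perp Z^*\|\,\|Z^*Q^\perp\|\le\|Z^*-Z^\circ\|^2 .$$

Each case of (5) satisfies $az_i\le z_i^2/\kappa+\kappa a^2\lambda_i(1-\lambda_i)$. Hence $a\sum_iz_ic_i\le\Xi$. We conclude that $\Xi/2\le\sigma_{h+1}^\circ\Xi/a$, where $\Xi>0$. ∎

Define

$$k=p+\lceil(96\kappa R/a)^2\rceil=O(\kappa^6p).$$

**Lemma 3.3.** *The matrix $U^\circ$ has at most $pk$ inversions.*

**Proof.** For $i\le h-p$, (4) and Lemma 3.1 give $\sigma_i^\circ\ge37\kappa R\ge2\kappa(\kappa a+R)\ge2\kappa\sigma_{h+1}^\circ$. So at most $p$ indices $i$ occur in inversions.

If $j$ occurs in an inversion, then $\sigma_j^\circ>a/(4\kappa)$ by Lemma 3.2. If also $j>h+p$, then $\sigma_j^\circ-\sigma_j>a/(16\kappa)$. By Mirsky's inequality, there are at most $(16\kappa R/a)^2\le k-p$ such indices. ∎

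## 4 Subspace Search Method

The optimum lies in a known ball of radius $R$, but a net of this ball has size exponential in the dimension. We show that a single round at any point within distance $R$ of $Z^\circ$ yields a small subspace in which one can move closer to $Z^\circ$.

### 4.1 Computation of the Search Subspace

Given $B\in\mathbb R^{d\times m}$, take a full SVD with left and right singular vectors $\tilde x_i,\tilde y_i$. Let $P,Q$ project onto the first $h$ left and right vectors, and put

$$Z=H(B)=PBQ,\qquad Y=B-Z,\qquad G=T(Z)-Z .$$

Split $P^\perp GQ^\perp=G_b+G_s$, where $G_b$ consists of the SVD terms with singular value greater than $a/(8\kappa)$. Let $h_1=\max\{h-p,0\}$ and $h_2=\min\{h+k,d,m\}$, and define

$$\mathcal S(B)=\operatorname{span}\big(\{G-G_s,\ Y\}\cup\{\tilde x_i\tilde y_j^T:h_1<i,j\le h_2\}\big).$$

Its dimension is at most $n_0=(p+k)^2+2$.

**Lemma 4.1.** *Let $D=Z^\circ-B$ satisfy $\|D\|\le R$, and let $\zeta$ be the norm of the projection of $D$ onto $\mathcal S(B)$. Then*

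$$\|D\|^2\le212\,\kappa R\sqrt{p+k}\;\zeta .$$

**Proof.** Put $D'=Z^\circ-Z=D+Y$. Since $Z$ is a best rank-$h$ approximation of $B$, we have $\|Y\|\le\|D\|$. Thus $\|D'\|\le2R$. By Lemmas 2.1 and 3.1, both $\|Z-Z_0\|$ and $\|T(Z)-U^*\|$ are at most $3R$. Hence $\|G-E^*\|\le6R$.

By (4), $P^\perp E^*Q^\perp$ has operator norm at most $\kappa a\le R$, and at most $p$ of its singular values exceed $a/(16\kappa)$. Mirsky's inequality therefore gives

$$\operatorname{rank}G_b\le k,\qquad\|G_b\|_2\le7R.\tag{7}$$

Lemma 2.2(c), applied to $Z_0$ and $E^*$ with $\theta=1$, gives $\|E^*-P^\perp E^*Q^\perp\|\le6R$. So $\|G-P^\perp GQ^\perp\|\le12R$, and $\|G-G_s\|\le19R\sqrt{p+k}$.

We now use global optimality. From $f(Z^\circ)\le f(Z)$, inequality (3), and $Y=P^\perp YQ^\perp$, we get

$$\tfrac1\kappa\|D'\|^2\le2\langle G,D'\rangle=2\langle G_s,P^\perp Z^\circ Q^\perp\rangle+2\langle G-G_s,D\rangle+2\langle G_b,Y\rangle.\tag{8}$$

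By Lemmas 2.2(b) and 3.2, the first term on the right is at most $\|D'\|^2/(2\kappa)$. The second is at most $38R\sqrt{p+k}\,\zeta$.

For the third term, express the matrices in the singular bases of $B$. Partition their leading $h_2\times h_2$ blocks according to $\{1,\dots,h_1\}$ and $\{h_1+1,\dots,h_2\}$. Suppose that $h_1>0$. Since $\|B-Z_0\|\le2R$, the smallest singular value of $B_{11}+D_{11}$ is at least $\sigma_{h-p}-3R\ge35\kappa R$. As $B+D$ has rank $h$, the Schur complement

$$B_{22}+D_{22}-D_{21}(B_{11}+D_{11})^{-1}D_{12}$$

has rank at most $h-h_1$. If $h_1=0$, the same holds with the last term omitted. Comparing this matrix with $B_{22}$ by the Eckart–Young–Mirsky theorem in the trace norm yields

$$\sum_{j=h+1}^{h_2}\sigma_j(B)\le\|D_{22}\|_*+\frac{\|D_{21}\|\,\|D_{12}\|}{35\kappa R}\le\sqrt{p+k}\,\zeta+\frac{\|D\|^2}{70\kappa R}.$$

By (7) and von Neumann's inequality, $2\langle G_b,Y\rangle\le14R\sqrt{p+k}\,\zeta+\|D\|^2/(4\kappa)$. Substituting the three bounds into (8) gives

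$$\frac{\|D'\|^2}{2\kappa}\le\frac{\|D\|^2}{4\kappa}+52R\sqrt{p+k}\,\zeta .$$

Finally, $Y\in\mathcal S(B)$ implies $\|D'\|^2\ge\|D\|^2-\zeta^2\ge\|D\|^2-R\zeta$. The claim follows. ∎

### 4.2 The Search Tree

Repeated use of Lemma 4.1 gives the main result of this section.

**Theorem 4.1.** *For $0<r\le R$, one can compute a list of $\exp(\operatorname{poly}(p,\kappa,a/r))$ matrices, using at most one round per matrix, such that some member $B$ satisfies $\|B-Z^\circ\|\le r$.*

**Proof.** Let $s=r^2/\big(212\kappa R\sqrt{(p+k)n_0}\big)$ and $J=\lceil R^2/s^2\rceil$. Build a tree of depth $J$ with root $Z_0$. The children of $B$ are the matrices $B\pm sX$, where $X$ ranges over an orthonormal basis of $\mathcal S(B)$. The list consists of all nodes, of which there are at most $(2n_0+1)^J$.

Suppose that $r<\|Z^\circ-B\|\le R$. By Lemma 4.1, some basis element has $|\langle X,Z^\circ-B\rangle|\ge s$. One child $B'$ then satisfies $\|Z^\circ-B'\|^2\le\|Z^\circ-B\|^2-s^2$. The root is within distance $R$ of $Z^\circ$, so following such children reaches distance at most $r$ within $J$ steps. ∎

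## 5 Pinned Projected Gradient Algorithm

Near $Z^\circ$, a damped projected gradient step contracts in all directions except one for each inversion. We enumerate the coordinates in those directions and iterate in the others. Throughout this section, $N$ is an upper bound on the number of inversions, with $N\le h(\min\{d,m\}-h)$.

### 5.1 The Derivative of the Truncation

The derivative formula in the following lemma is standard [15], [17]. We also need a continuity estimate that is independent of the dimensions and of the largest singular value.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\sigma_h(A^\circ)=s>0$ and $\sigma_{h+1}(A^\circ)\le s/2$. If $\|A-A^\circ\|\le s/10$, then $H$ is differentiable at $A$ and*

$$\|H'(A)-H'(A^\circ)\|_2\le C_0\|A-A^\circ\|/s .$$

*The operator $H'(A)$ is self-adjoint. If $A=\sum_is_i\hat x_i\hat y_i^T$ is an SVD, then $\hat x_i\hat y_j^T+\hat x_j\hat y_i^T$ is an eigenvector with eigenvalue $s_i/(s_i-s_j)$ for each $i\le h<j\le\min\{d,m\}$. All remaining eigenvalues lie in $[0,1]$.*

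**Proof.** Rescale so that $s=1$. Fix a smooth odd function $\psi$ with $\psi(x)=x$ for $|x|\le0.7$ and $\psi(x)=0$ for $|x|\ge0.8$. On a neighborhood of the ball, $A-H(A)$ is the upper right block of

$$\psi(\mathbf A)=\int\hat\psi(t)e^{\mathrm it\mathbf A}\,dt,\qquad\mathbf A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

The derivative of $e^{\mathrm it\mathbf A}$ in the direction $\boldsymbol\Delta$ is $\mathrm it\int_0^1e^{\mathrm ivt\mathbf A}\boldsymbol\Delta e^{\mathrm i(1-v)t\mathbf A}dv$. Since $\|e^{\mathrm it\mathbf A}-e^{\mathrm it\mathbf A^\circ}\|_2\le|t|\,\|A-A^\circ\|$, replacing $A$ by $A^\circ$ changes this derivative by at most $t^2\|A-A^\circ\|\,\|\boldsymbol\Delta\|$. We may therefore take $C_0=\max\{1,\sqrt2\int t^2|\hat\psi(t)|dt\}$.

Put $g(x)=x-\psi(x)$. Evaluating the derivative in an eigenbasis of $\mathbf A$ shows that $H'(A)$ multiplies $\hat x_i\hat y_j^T\pm\hat x_j\hat y_i^T$ by $(g(s_i)\mp g(s_j))/(s_i\mp s_j)$. Directions pairing an index $i$ with an index beyond $\min\{d,m\}$ are multiplied by $g(s_i)/s_i$. Quotients with zero denominator are read as limits. Since $g$ is the identity near $s_1,\dots,s_h$ and vanishes near the other singular values, the claim follows. ∎

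### 5.2 The Algorithm and Its Convergence

Put $\nu=\gamma/(8\kappa)$, $r_0=\nu a/(20C_0)$, and $\bar T(Z)=(Z+T(Z))/2$. Given a matrix $B$, a radius $0<r\le r_0$, and $\varepsilon\in(0,1]$, the procedure $\mathrm{Refine}(B,r,\varepsilon)$ is as follows.

1. Compute an SVD $\bar T(B)=\sum_is_i\hat x_i\hat y_i^T$. If $s_h=0$, return $H(B)$. Otherwise select the $N$ pairs $i\le h<j\le\min\{d,m\}$ with the largest $s_j/s_i$. Let $\Pi$ project onto the span of the corresponding matrices $\hat x_i\hat y_j^T+\hat x_j\hat y_i^T$.
2. Put $\delta=\nu\sqrt\varepsilon\,r/2$. In the range of $\Pi$, take a $\delta$-net of the ball of radius $r$ about $\Pi B$. A cubic lattice of spacing $\delta/\sqrt N$ gives a net of at most $(13r/\delta)^N$ points, by a volume bound. For $N=0$, the net is $\{0\}$.
3. For each net point $X$, start from $B_0=B$ and perform $n=\lceil\nu^{-1}\ln(2/\sqrt\varepsilon)\rceil$ steps of
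$$B_{t+1}=X+(I-\Pi)H(\bar T(B_t)).$$
4. Among the resulting matrices $H(B_n)$, return one with the smallest value of $f$.

On any input, this uses $O\big((26/\nu)^N\nu^{-1}\varepsilon^{-N/2}\log(2/\varepsilon)\big)$ rounds and returns a matrix of rank at most $h$.

**Theorem 5.1.** *If $\|B-Z^\circ\|\le r\le r_0$, then the output $\hat Z$ of $\mathrm{Refine}(B,r,\varepsilon)$ satisfies $f(\hat Z)\le\mathrm{OPT}+8\varepsilon r^2$.*

**Proof.** The map $\bar T$ has Lipschitz constant $1-1/(2\kappa)$. The matrix $A^\circ=\bar T(Z^\circ)=Z^\circ+E^\circ/2$ satisfies $H(A^\circ)=Z^\circ$, and Lemma 5.1 applies to it with $s=\sigma_h^\circ\ge a/2$. Thus $\|H'(A)-H'(A^\circ)\|_2\le\nu/3$ on the ball $\|A-A^\circ\|\le r_0$. This ball contains $\bar T(B)$.

The eigenvalue of $H'(A^\circ)$ for the pair $(i,j)$ is $(1-\sigma_j^\circ/(2\sigma_i^\circ))^{-1}$. Hence at most $N$ eigenvalues exceed

$$\mu=\Big(1-\frac1{2(1+\gamma)\kappa}\Big)^{-1}.$$

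The projector $\Pi$ corresponds to the $N$ largest eigenvalues of $H'(\bar T(B))$. Weyl's inequality gives $\|(I-\Pi)H'(\bar T(B))\|_2\le\mu+\nu/3$. Therefore $\|(I-\Pi)H'(A)\|_2\le\mu+\nu$ throughout the ball. Moreover,

$$(\mu+\nu)\Big(1-\frac1{2\kappa}\Big)\le1-\frac{\gamma}{2\kappa(1+\gamma)}+\nu\le1-\nu .$$

Choose a net point with $\|X-\Pi Z^\circ\|\le\delta$, and put $e_t=\|B_t-Z^\circ\|$. Whenever $e_t\le r$, the mean value inequality gives

$$e_{t+1}\le\delta+(1-\nu)e_t\le r .$$

By induction, $e_n\le\delta/\nu+(1-\nu)^nr\le\sqrt\varepsilon\,r$. So $Z=H(B_n)$ satisfies $\|Z-Z^\circ\|\le2\sqrt\varepsilon\,r$. By (3) and Lemma 2.2(a),

$$f(Z)-\mathrm{OPT}\le\|Z-Z^\circ\|^2-2\langle E^\circ,Z-Z^\circ\rangle\le2\|Z-Z^\circ\|^2\le8\varepsilon r^2 .\qquad∎$$

## 6 Computation of a Global Solution to *i*ASO

Combining the two phases yields our main result. Recall that a matrix $Z$ of rank at most $h$ gives a feasible point of $\mathrm F_0$ with objective value $f(Z)$, by taking $U=T(Z)$ and factoring $Z=\Theta^TV$.

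**Theorem 6.1.** *Let $\mathcal L$ be convex, and let $(U^*,M^*)$ be an optimal solution to $\mathrm F_2$ satisfying $(\mathrm C_p)$. Fix $\gamma\in(0,1]$, and let $N$ be a given upper bound on the number of inversions of some optimal solution $(U^\circ,Z^\circ)$ to $\mathrm F_0$. There is a constant $K=\exp(\operatorname{poly}(p,\kappa,1/\gamma))$, independent of $h,d,m$, and $\mathcal L$, such that the following hold for every $\varepsilon\in(0,1]$.*

1. *If $p=0$, then $H(U^*)$ is globally optimal. If $p\ge1$, the statements below always hold with $N=pk=O(\kappa^6p^2)$.*
2. *Starting from $U^*$, a deterministic algorithm computes a matrix $Z$ of rank at most $h$ with*
$$f(Z)\le\mathrm{OPT}+\varepsilon\sigma_{h+1}^2\tag{9}$$
*in at most $K\varepsilon^{-N/2}\log(2/\varepsilon)$ rounds.*
3. *Suppose also that $f(Z)\ge\mathrm{OPT}+\omega\|Z-Z^\circ\|^2$ for all $Z$ of rank at most $h$, with a given $\omega\in(0,1]$. Then $K\omega^{-N/2}\log(2/\omega)\log(2/\varepsilon)$ rounds suffice to obtain both (9) and $\|Z-Z^\circ\|^2\le\varepsilon\sigma_{h+1}^2$.*

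**Proof.** Suppose first that (1) holds, as it does when $p=0$. Then $H(U^*)$ is optimal by [1, Theorem 6.1]. In the degenerate case $\operatorname{rank}U^*\le h$, this is immediate: a projector containing the columns of $U^*$ gives the regularizer of $\mathrm F_2$ its least possible value $\eta\|U^*\|^2$. All assertions follow in this case.

Now suppose that (1) fails. Lemma 3.3 proves assertion 1 and lets us replace $N$ by $\min\{N,pk,h(\min\{d,m\}-h)\}$. In particular, the factor $(26/\nu)^N\nu^{-1}$ can be absorbed into $K$. Compute the list of Theorem 4.1 with $r=r_0$. Its size can also be absorbed into $K$, since $a/r_0=O(\kappa/\gamma)$.

For assertion 2, run $\mathrm{Refine}(B,r_0,\varepsilon)$ on every member $B$ of the list and keep the best output. Some member is within $r_0$ of $Z^\circ$. By Theorem 5.1 and (4), the error is at most $8\varepsilon r_0^2\le\varepsilon a^2\le\varepsilon\sigma_{h+1}^2$.

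For assertion 3, do the same with accuracy parameter $\omega/32$, and call the best output $Z_1$. Its error is at most $\omega r_0^2/4$, so the growth condition gives $\|Z_1-Z^\circ\|\le r_0/2$. Continue with

$$Z_{t+1}=\mathrm{Refine}(Z_t,\,2^{-t}r_0,\,\omega/32).$$

The same argument shows inductively that $f(Z_t)-\mathrm{OPT}\le\omega4^{-t}r_0^2$ and $\|Z_t-Z^\circ\|\le2^{-t}r_0$. It suffices to take $t=O(\log(2/\varepsilon))$. ∎

### 6.1 Discussion

**Range of the condition.** If $\sigma_i\ge(1+\tau)\sigma_{i+1}$ for all $i$, with $0<\tau\le1$, then $(\mathrm C_p)$ holds for some $p=O(\tau^{-1}\log(2\kappa/\tau))$, whatever the value of $h$. By comparison, such decay implies (1) only when $\tau\ge1/\eta$. Condition $(\mathrm C_p)$ also holds for every $p\ge\max\{h,\,256\kappa^4\|U^*\|^2/\sigma_h^2\}$. This covers spectra with no gap at position $h$ at all.

**Relative error.** If $\mathcal L\ge0$, then $\mathrm{OPT}\ge\eta\|U^*\|^2\ge\eta(h+1)\sigma_{h+1}^2$, because $\mathrm F_2$ is a relaxation. Thus (9) gives relative error at most $\varepsilon/(\eta(h+1))$.

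**Computation cost.** Apart from one solution of *r*ASO, the method needs a constant number of SVDs and $\operatorname{poly}(p,\kappa)\,dm$ further arithmetic operations per round. We count exact solutions of the convex subproblems and exact SVDs. The constant $K$ is large, and we make no claim of practical efficiency.

## 7 Optimality of the Exponent

We now show that the factor $\varepsilon^{-N/2}$ is necessary. A *black-box algorithm* receives an optimal solution of $\mathrm F_2$ for free. Each of its queries is either a round or an evaluation of $\mathcal L$ and a subgradient. It outputs a feasible point of $\mathrm F_0$. The algorithm of Theorem 6.1 is of this type.

**Theorem 7.1.** *For every $\eta>0$ there is $c>0$ with the following property. For every $N\ge1$ and $0<\varepsilon\le c/100$, there is a family of instances with convex task-separable losses that satisfy $(\mathrm C_N)$ and whose optimal solutions have exactly $N$ inversions. Any randomized black-box algorithm that attains error at most $\varepsilon\sigma_{h+1}^2$ with probability at least $2/3$ on each of them needs at least $\frac12(c/\varepsilon)^{N/2}$ queries in the worst case.*

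**Proof.** Take $h=1$ and $d=m=N+1$, so that $(\mathrm C_N)$ holds automatically. Consider first $\mathcal L_0(U)=\|U-I\|^2$. For $\Theta=\theta^T$, the best weight matrix is

$$U(\theta)=s_1\theta\theta^T+s_2(I-\theta\theta^T),\qquad s_1=\frac1{1+\eta},\quad s_2=\frac1{2+\eta}.$$

Its objective value $\mathrm{OPT}_0$ is the same for all unit vectors $\theta$. Since $s_1/s_2<\kappa$, it has exactly $N$ inversions. Its first column $s_2e_1+(s_1-s_2)\theta_1\theta$ ranges over an $N$-dimensional sphere of radius $\rho=(s_1-s_2)/2$.

Put $c=\rho^2/36$ and $r=3\sqrt\varepsilon$. A maximal $2r$-separated subset of the equatorial $N$-ball has at least $(\rho/2r)^N$ points, by a volume bound. Lifting it to the sphere gives $2r$-separated points $v_1,\dots,v_J$, where $J\ge(c/\varepsilon)^{N/2}\ge10$. The open balls $\mathcal B_j$ of radius $r$ about these points are disjoint. Define

$$\mathcal L_j(U)=\mathcal L_0(U)-\frac{\big(r^2-\|u_1-v_j\|^2\big)_+^2}{8r^2}.$$

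The subtracted function is continuously differentiable and vanishes, with its gradient, outside $\mathcal B_j$. Inside $\mathcal B_j$, its Hessian is at most $I$. So $\mathcal L_j$ is convex and task-separable.

The optimal value of instance $j$ is $\mathrm{OPT}_0-9\varepsilon/8$. It is attained exactly at the matrices $U(\theta)$ with first column $v_j$. Every feasible point with $u_1\notin\mathcal B_j$ has error at least $9\varepsilon/8$.

Fix an optimal solution $(U^*,M^*)$ of $\mathrm F_2$ for $\mathcal L_0$. We have $U^*=(I+\eta(1+\eta)(\eta I+M^*)^{-1})^{-1}$, so $\sigma_2\le1$. Discard the index $j$, if any, for which $\mathcal B_j$ contains the first column of $U^*$. For each remaining index, $(U^*,M^*)$ still satisfies the optimality conditions of $\mathrm F_2$, and we give it to the algorithm. Success on instance $j$ requires an output with $u_1\in\mathcal B_j$.

Run a deterministic algorithm with at most $n$ queries on $\mathcal L_0$. An evaluation at $U$ has the same answer for $\mathcal L_j$ unless the first column of $U$ lies in $\mathcal B_j$. By the optimality condition of (2), the same is true of a round whose answer for $\mathcal L_0$ is $U$. The queries and the output therefore meet at most $n+1$ balls. On every other instance, the algorithm follows the same run and fails.

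For a uniformly random remaining index, the success probability is thus at most $(n+1)/(J-1)$. Averaging over random seeds gives the same bound for randomized algorithms. Success probability $2/3$ forces $n\ge\frac23(J-1)-1\ge J/2$. ∎

Since $c$ does not depend on $N$, the theorem also shows that exponential dependence on $p$ is unavoidable in this model, even at a fixed small accuracy.

## 8 Conclusion and Future Work

The gap condition of [1] is the first member of a family of checkable conditions under which *i*ASO can be solved globally. Under any fixed member, the number of convex subproblems is polynomial in $1/\varepsilon$ and independent of the dimensions. It is logarithmic in $1/\varepsilon$ under quadratic growth. In general, each inversion costs a factor $\varepsilon^{-1/2}$, and no black-box method can do better.

Three questions remain open. We do not know whether the factor $\sqrt p$ in $(\mathrm C_p)$ is needed. Our lower bound does not exclude faster methods that exploit a specific loss, such as least squares. Finally, it would be useful to replace the search tree by a procedure efficient enough for experiments.
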